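\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cd}{\xrightarrow{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Rank-based Maxsum test for regression coefficients in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider global tests of regression coefficients that combine a Wilcoxon-score sum statistic with a Wilcoxon-score maximum. \citet{ZY} base such tests on the asymptotic independence of the two statistics under $H_0$, for sub-Gaussian independent component designs with $\log p=o(n^{1/5})$. We prove independence with no upper bound on $p$ when the effective rank of the design grows like a power of $p$. The result covers every threshold at which the expected number of exceedances is polynomially smaller than that rank. It allows dependent components and infinite moments of every order above two, and the maximum need not have a Gaussian approximation or a limit law. For designs with bounded spectrum, the factorization holds at the usual thresholds under every alternative, linear or not, provided $\log n=p^{o(1)}$. We obtain an asymptotically exact Cauchy combination test for $\log p=o(n)$, and for all $p$ when the design is Gaussian or locally dependent. Finally, we extend the joint limit with a Gumbel margin to the sharp range $\log p=o(n^{1/2})$ and correct its other margin.

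{\it Keywords}: Asymptotic independence; Cauchy combination test; Maxsum test; Permutation test; Ultra-high dimension; Wilcoxon scores.
\end{abstract}

\section{Introduction}\label{sec:intro}

In genetic association studies and similar screening problems, the number $p$ of candidate predictors can exceed the sample size $n$ by many orders of magnitude. The first question is usually whether any predictor is related to the response. Sum-type tests \citep{Goeman,ZC} accumulate many small effects, and max-type tests look for a few large ones. If the two statistics are asymptotically independent, their $p$-values can be merged into one test without knowing which kind of signal is present.

Such independence has been established in several settings; see \citet{He} for $U$-statistics. \citet{FJLL} treat the sum and maximum of squares of a correlated Gaussian vector. \citet{CLF} treat a quadratic form and the maximum of independent sub-Gaussian variables. Their application to mean testing allows $\log p=o(n^{1/4})$ and a class of sparse local alternatives. \citet{ZSM} study ordered regression scores for Gaussian designs of polynomial dimension. \citet{Shi} isolates the argument shared by much of this literature: expand the event for the maximum by inclusion--exclusion, and construct a version of the sum that is independent of finitely many exceedances. This requires control of the binomial moments of the number of exceedances.

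Ranks remove the need for moment conditions on the errors. \citet{Feng2013} introduced a Wilcoxon-score sum statistic, and \citet{XZ} introduced two Wilcoxon-score maxima. The work closest to ours is \citet{ZY}, who state that the sum and either maximum have independent normal and Gumbel limits under $H_0$. They assume a sub-Gaussian independent component design, weak correlations and partial correlations, and $\log p=o(n^{1/5})$. Their proof replaces the score vector by a Gaussian vector and then applies \citet{FJLL}.

We show that the independence does not depend on such a Gaussian approximation, and that it survives far beyond the range in which one is valid. Theorem~\ref{th1} removes the restriction on the dimension, the independent component model and the sub-Gaussian tails. It allows the expected number of exceedances to grow polynomially in $p$. Theorem~\ref{th2} gives conditions under which the factorization is uniform over all thresholds. Theorem~\ref{th3} removes the null hypothesis and the linear model. Theorem~\ref{th4} returns to the design conditions of \citet{ZY} and raises their exponent from $1/5$ to the best possible value $1/2$.

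The main argument splits the sample into a fixed number of blocks. Given all blocks but one, only a short list of covariates has an appreciable chance of exceeding the threshold. A convexity argument, which needs no tail assumption, shows that a maximizer above the threshold is on this list for all but a bounded number of blocks. The maximum therefore depends on a typical block through a class of functions of small entropy, and the sum statistic is almost uncorrelated with every member of such a class.

Section~\ref{sec:main} contains the theorems and the combined test. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Rank-based Maxsum Tests}\label{sec:main}

Let $(\bm X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d., where $Y_i$ has a continuous distribution function $F_Y$. The vector $\bm X_i\in\R^p$ has mean zero and a positive definite covariance matrix $\bS=(\sigma_{jl})$ with unit diagonal. The leading example is the linear model
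\begin{equation}\label{eq:model}
Y_i=\bm X_i^\top\bm\beta+\varepsilon_i,
\end{equation}
with a continuous error independent of $\bm X_i$. We write $H_0$ for the hypothesis that $\bm X_i$ and $Y_i$ are independent, which in \eqref{eq:model} means $\bm\beta=\bm0$. All distributions may depend on $n$, and limits are taken as $n\to\infty$ with $p=p_n\to\infty$. Put $\bm Z_i=\bS^{-1/2}\bm X_i$ and $\bO=\bS^{-1}=(\omega_{jl})$. The Euclidean and operator norms are denoted by $\|\cdot\|$.

Let $R_i$ be the rank of $Y_i$, let $e_i=\sqrt{12}\{R_i/(n+1)-1/2\}$, and let $\bm e=(e_1,\ldots,e_n)^\top$. The sum statistic of \citet{Feng2013} is\footnote{The display in \citet{ZY} sums over $i<l$. Ordered pairs are needed for unit asymptotic variance. We set $T_{RS}=0$ if the trace estimator is not positive.}
\[
T_{RS}=\frac{\sum_{i\ne l}e_ie_l\bm X_i^\top\bm X_l}{(n-1)\{2\widehat{\tr(\bS^2)}\}^{1/2}},
\]
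where $\widehat{\tr(\bS^2)}$ is the average, over distinct $i_1,\ldots,i_4$, of
\[
\tfrac12(\bm X_{i_1}-\bm X_{i_2})^\top(\bm X_{i_3}-\bm X_{i_4})\,(\bm X_{i_3}-\bm X_{i_2})^\top(\bm X_{i_1}-\bm X_{i_4}).
\]
Let $\XX_j$ be the $j$th column of the design matrix $\bm X$, and $\XX_j^\natural$ the $j$th column of $\bm X\hat\bO$ for a matrix $\hat\bO=(\hat\omega_{jl})$ with positive diagonal. Put $\bH=\bI_n-\bm1\bm1^\top/n$ and $c_n^2=(n+1)/(n-1)$. The statistics of \citet{XZ} are
\[
T_{RM1}=\max_{j\le p}w_j^2,\quad w_j=\frac{c_n\bm e^\top\XX_j}{\|\bH\XX_j\|},
\qquad
T_{RM2}=\max_{j\le p}W_j^2,\quad W_j=\frac{c_n\bm e^\top\XX_j^\natural}{\sqrt{n\hat\omega_{jj}}},
\]
with $0/0=0$. Since $\bH\bm e=\bm e$ and $c_n^2\|\bm e\|^2=n$, we always have $w_j^2\le n$.

Our main results use two conditions.
\begin{itemize}
\item[(A1)] For each $\delta\in(0,1)$ there are a constant $K_\delta$, free of $n$, and a decomposition $\bm Z_i=\bm Z_i'+\bm Z_i''$ into centered vectors such that, for all $\bm u\in\R^p$,
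\[
\E\exp(\bm u^\top\bm Z_i')\le\exp(K_\delta\|\bm u\|^2/2),\qquad \E(\bm u^\top\bm Z_i'')^2\le\delta^2\|\bm u\|^2 .
\]
\item[(A2)] The effective rank $r=\tr(\bS^2)/\|\bS\|^2$ satisfies $r\ge p^\gamma$ for a constant $\gamma\in(0,1)$.
\end{itemize}
For comparison, \citet{ZY} assume a smooth error density with finite Fisher information, which we never need, and the following.
\begin{itemize}
\item[(C1)] The coordinates of $\bm Z_i$ are i.i.d., and $\E\exp(Z_{ij}^2/C)\le K$ for constants $C,K$.
\item[(C2)] The $\omega_{jj}$ are bounded away from $0$ and $\infty$. There are constants $c_0<1$ and $c$ such that $|\sigma_{jl}|\le c_0$ and $|\omega_{jl}|\le c_0(\omega_{jj}\omega_{ll})^{1/2}$ for $j\ne l$, and $\sum_l\sigma_{jl}^2\le c$ and $\sum_l\omega_{jl}^2\le c$ for all $j$.
\end{itemize}

Condition (A1) holds for every uniformly sub-Gaussian vector $\bm Z_i$, and hence under (C1). By coordinatewise truncation, it holds for independent coordinates with uniformly integrable squares, for instance i.i.d.\ coordinates from any fixed standardized law. By truncation of the mixing variable, it holds for the multivariate $t$ distribution with any fixed number of degrees of freedom above two.

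Condition (A2) restricts neither individual correlations nor the precision matrix. Since $\tr(\bS^2)\ge p$, it follows from $\|\bS\|^2\le p^{1-\gamma}$. Theorem~3 of \citet{FJLL}, on which the proof in \citet{ZY} rests, requires the condition number of $\bS$ to be $O(p^\tau)$ for some $\tau<1/4$, and that is stronger.

Define the expected number of exceedances and, for fixed $\epsilon\in(0,1)$, a cutoff by
\[
\lambda(t)=\sum_{j=1}^pP(w_j^2>t),\qquad t_\epsilon=\min\{t\ge0:\lambda(t)\le r^{1-\epsilon}\}.
\]

\begin{theorem}\label{th1}
Suppose that (A1) and (A2) hold. Under $H_0$, with no relation between $n$ and $p$,
\begin{equation}\label{eq:th1}
\sup_{x\in\R}\ \sup_{t\ge t_\epsilon}\big|P(T_{RS}\le x,\,T_{RM1}\le t)-\Phi(x)P(T_{RM1}\le t)\big|\to0,
\end{equation}
where $\Phi$ is the standard normal distribution function. The same is true of $T_{RM2}$ for any nonrandom $\hat\bO$, with $W_j$ replacing $w_j$ in $\lambda$.
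\end{theorem}

In every dimension, the range in \eqref{eq:th1} eventually contains all thresholds with $\lambda(t)=p^{o(1)}$. These include the Bonferroni thresholds and, by \eqref{eq:tail} below, the thresholds $2\log p-\log\log p+y$. Often the lower cutoff can be dropped.

\begin{theorem}\label{th2}
Suppose that (A1) holds, that $\|\bS\|^2\le p^{1-\gamma}$ for some $\gamma\in(0,1)$, and that one of the following is true:
\begin{itemize}
\item[(a)] $\log p=o(n)$;
\item[(b)] $\bm X_i$ is Gaussian;
\item[(c)] for each $j$, $X_{ij}$ and $X_{il}$ are independent for all but at most $r^{1-\gamma}$ indices $l\ne j$.
\end{itemize}
Under $H_0$, \eqref{eq:th1} holds with the supremum over all $(x,t)\in\R^2$.
\end{theorem}

Next let the joint law of $(\bm X_i,Y_i)$ be arbitrary, and compute $\lambda$ and $t_\epsilon$ under that law. Put $U_i=F_Y(Y_i)$, $\eta_i=\sqrt{12}(U_i-1/2)$ and
\[
\bm\mu=\E(\eta_1\bm X_1),\qquad\mathbf\Gamma=\Cov(\eta_1\bm X_1),\qquad
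\Delta=\frac{n\|\bm\mu\|^2}{\sqrt{2\tr(\bS^2)}},\qquad v=\frac{\tr(\mathbf\Gamma^2)}{\tr(\bS^2)}.
\]
Under $H_0$ we have $\Delta=0$ and $v=1$.

\begin{theorem}\label{th3}
Suppose that (A1) and (A2) hold and that $\log n=p^{o(1)}$. For every sequence of joint laws and every $x\in\R$,
\begin{equation}\label{eq:th3}
\sup_{t\ge t_\epsilon}\Big|P(T_{RS}\le x,\,T_{RM1}\le t)-\Phi\Big(\frac{x-\Delta}{\sqrt v}\Big)P(T_{RM1}\le t)\Big|\to0 .
\end{equation}
If also $\|\bS\|=p^{o(1)}$, then \eqref{eq:th3} holds with the supremum over $t\ge\theta\log p$, for every fixed $\theta>0$.
\end{theorem}

The condition $\log n=p^{o(1)}$ is only a lower bound on $p$. It holds if $p\ge n^c$ for some $c>0$. The second assertion makes no assumption on the size, the sparsity or the form of the signal.

Our last theorem concerns the limit stated by \citet{ZY}. Let $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$. Let $\Psi_p$ be the distribution function of $\{\bm G^\top\bS\bm G-\tr(\bS)\}/\sqrt{2\tr(\bS^2)}$, where $\bm G\sim N(\bm0,\bI_p)$.

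\begin{theorem}\label{th4}
Suppose that (C1) and (C2) hold. Under $H_0$, if $\log p=o(n^{1/2})$, then for all $x,y\in\R$,
\begin{equation}\label{eq:th4}
P(T_{RS}\le x,\,T_{RM1}-2\log p+\log\log p\le y)-\Psi_p(x)F(y)\to0 .
\end{equation}
The same is true of $T_{RM2}$ for any estimator with $\max_j\sum_l|\hat\omega_{lj}-\omega_{lj}|=o_p(1/\log p)$. If $r\to\infty$, then $\Psi_p$ may be replaced by $\Phi$.
\end{theorem}

Section~\ref{sec:ex} shows that $\Psi_p$ cannot be replaced by $\Phi$ under (C1) and (C2) alone, and that \eqref{eq:th4} can fail when $\log p\asymp n^{1/2}$.

Beyond that range the maximum needs another calibration. Let $M_0=T_{RM1}$. Obtain $M_1,\ldots,M_B$ by recomputing $T_{RM1}$ after independent uniform permutations of $\bm e$, and let $U$ be an independent uniform variable on $(0,1)$. Define $p_{RS}=1-\Phi(T_{RS})$ and
\[
p_{RM}=\frac{\#\{0\le b\le B:M_b>M_0\}+U\,\#\{0\le b\le B:M_b=M_0\}}{B+1}.
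\]
Following \citet{LX} and \citet{ZY}, we combine them into
\[
T_{RC}=\tfrac12\tan\{(\tfrac12-p_{RS})\pi\}+\tfrac12\tan\{(\tfrac12-p_{RM})\pi\}.
\]

\begin{corollary}\label{cor}
Under $H_0$ and the conditions of Theorem~\ref{th2}, for any $B=B_n\ge1$, the pair $(p_{RS},p_{RM})$ converges in law to the uniform distribution on $(0,1)^2$. Hence $T_{RC}\cd\mathrm{Cauchy}(0,1)$.
\end{corollary}

Thus rejecting when $T_{RC}>\cot(\pi\alpha)$ gives asymptotic size exactly $\alpha$. Theorem~\ref{th3} describes power. Under its conditions with $\|\bS\|=p^{o(1)}$, consider the test that rejects when $T_{RS}>x$ or $T_{RM1}>t$, for a nonrandom $t\ge\theta\log p$. Its type II error is the product of those of its two components, up to $o(1)$, uniformly over all $\bm\beta\in\R^p$ and all continuous error laws in \eqref{eq:model}.

\section{Examples}\label{sec:ex}

\paragraph{Example 1: a weak common factor.}
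Let $\bS=(1-\rho)\bI_p+\rho\bm1\bm1^\top$ with $\rho=p^{-1/2}$. Then $\omega_{jj}\to1$ and $\omega_{jl}=O(1/p)$ for $j\ne l$, so (C2) holds. The largest eigenvalue is asymptotic to $\sqrt p$, the others tend to one, and $\tr(\bS^2)\sim2p$. By Theorem~\ref{th4}, $T_{RS}$ converges to the independent sum $(\chi_1^2-1)/2+N(0,1/2)$. The normal margin in Theorems~1 and~2 of \citet{ZY} therefore needs an additional hypothesis, such as $r\to\infty$.

\paragraph{Example 2: failure of the Gumbel calibration.}
Let $\bm X_i\sim N(\bm0,\bI_p)$ and $\log p/\sqrt n\to a\in(0,\infty)$. Under $H_0$ the variables $w_j^2/n$ are i.i.d.\ $\mathrm{Beta}(1/2,(n-2)/2)$. For $t=2\log p-\log\log p+y$, integration of the beta density gives
\[
\lambda(t)\sim p\sqrt{2/(\pi t)}\,(1-t/n)^{(n-2)/2}\to\pi^{-1/2}e^{-y/2-a^2}.
\]
By Theorem~\ref{th1}, the probability in \eqref{eq:th4} tends to $\Phi(x)F(y+2a^2)$. The limit $\Phi(x)F(y)$ fails, although independence persists. The shift of the margin is the phenomenon found for sample correlations by \citet{CJ}.

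\paragraph{Example 3: heavy-tailed autoregressive designs.}
Let $\sigma_{jl}=\rho^{|j-l|}$ with fixed $|\rho|<1$, as in the simulations of \citet{ZY}. Let $\bm Z_i$ be standardized multivariate $t_3$, or have i.i.d.\ standardized $t_3$ coordinates. Then (C1) fails, but (A1) holds and $\|\bS\|$ is bounded. Theorem~\ref{th1} applies for all $p$, Corollary~\ref{cor} for $\log p=o(n)$, and both parts of Theorem~\ref{th3} for $p\ge n^c$.

\section{Conclusion}\label{sec:con}

The Gumbel calibration of the rank-based maximum can fail once $\log p$ reaches the order $n^{1/2}$. Its independence from the rank-based sum has no such barrier, tolerates heavy-tailed covariates, and persists under arbitrary alternatives. Two questions remain. We do not know whether the cutoff $t_\epsilon$ can be removed under (A1) and (A2) alone. Also, when $\hat\bO$ is estimated from the same sample, we treat $T_{RM2}$ only in the setting of Theorem~\ref{th4}.

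\section{Appendix}

The letters $c,C$ denote positive constants free of $n$ and $\delta$, while $C_\delta$ may depend on $\delta$. Taking conditional expectations given $\bm Z_i$ preserves both bounds in (A1), so we may assume that $\bm Z_i'$ and $\bm Z_i''$ are functions of $\bm Z_i$. Condition (A1) also makes $(\bm u^\top\bm Z_1)^2$ uniformly integrable over $n$ and unit vectors $\bm u$. Put
\[
\bA=\bS/\sqrt{2\tr(\bS^2)},\qquad\text{so that}\qquad\tr(\bA^2)=\tfrac12,\quad\|\bA\|^2=\tfrac1{2r},\quad r\le p.
\]
A vector $\bm V$ is called $K$-sub-Gaussian if $\E\exp(\bm u^\top\bm V)\le\exp(K\|\bm u\|^2/2)$ for all $\bm u$. For independent vectors $\bm V,\bm V'$ and any real random variable $\phi$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\E(\bm V^\top\bA\bm V')^2\le\|\E\bm V\bm V^\top\|\,\E\|\bA\bm V'\|^2\le\tfrac12\|\E\bm V\bm V^\top\|\,\|\E\bm V'\bm V'^\top\|,\\
\|\E(\phi\bm V)\|^2\le\|\E\bm V\bm V^\top\|\,\E\phi^2 .
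\end{gathered}
\end{equation}
If $\bm V$ and $\bm V'$ are $K$- and $K'$-sub-Gaussian, conditioning and Minkowski's inequality give
\begin{equation}\label{eq:four}
\E(\bm V^\top\bA\bm V')^4\le CK^2\E\|\bA\bm V'\|^4\le C(KK')^2 .
\end{equation}

\subsection{Three lemmas}

The first lemma removes the ranks from the sum statistic. Define
\[
\bm\nu=\E(\eta_1\bm Z_1),\qquad\bm V_i^*=\eta_i\bm Z_i-\bm\nu,\qquad S^*=\frac1n\sum_{i\ne l}\bm V_i^{*\top}\bA\bm V_l^* .
\]
Then $\|\bm\nu\|\le1$, $\Delta=n\bm\nu^\top\bA\bm\nu$ and $\Var(S^*)=(1-1/n)v$.

\begin{lemma}\label{lem:red}
Under (A1), $\widehat{\tr(\bS^2)}/\tr(\bS^2)\to1$ in probability. If also $r\to\infty$, then for any joint law $c\le v\le9$ for large $n$, and $T_{RS}=\Delta+S^*+o_p(1+\Delta)$.
\end{lemma}

\begin{proof}
Write $h_{il}=\bm Z_i^\top\bA\bm Z_l$ for $i\ne l$. The ratio in the first claim is a $U$-statistic with mean one, whose kernel is a sum of sixteen products $\pm h_{il}h_{i'l'}$. By \eqref{eq:basic}, replacing every $\bm Z_i$ by $\bm Z_i'$ changes each $h_{il}$ by at most $C\delta$ in $L^2$, and hence the ratio by at most $C\delta$ in $L^1$. By \eqref{eq:four}, the new $U$-statistic has variance at most $C_\delta/n$. Let $n\to\infty$ and then $\delta\to0$.

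The bound $v\le9$ follows from $\mathbf\Gamma\preceq3\bS$. By uniform integrability there is $c'>0$ with $\E\{(\bm u^\top\bm Z_1)^2;|\eta_1|\le c'\}\le1/2$ for all unit $\bm u$. Thus $\mathbf\Gamma+\bm\mu\bm\mu^\top\succeq(c'^2/2)\bS$. Since $\|\bm\mu\|^2\le\|\bS\|$, taking Frobenius norms gives $\sqrt v\ge c'^2/2-r^{-1/2}$.

Let $s_{ia}=\sqrt3\,\mathrm{sgn}(U_i-U_a)$, so that $e_i=(n+1)^{-1}\sum_{a\ne i}s_{ia}$ and $\E(s_{ia}\mid U_i)=\eta_i$. Grouping terms by the number of distinct indices gives
\[
\frac1n\sum_{i\ne l}e_ie_lh_{il}=\{1+o(1)\}\,n\mathcal U_4+O(1)\,\mathcal U_3+O(n^{-1})\,\mathcal U_2 .
\]
Here $\mathcal U_4,\mathcal U_3,\mathcal U_2$ are the averages over distinct indices of the kernels
\[
s_{13}s_{24}h_{12},\qquad(s_{13}s_{23}+s_{12}s_{23}+s_{13}s_{21})h_{12},\qquad s_{12}s_{21}h_{12}.
\]
These are bounded in $L^2$, so $\mathcal U_2=O_p(1)$ and $\mathcal U_3=\E\mathcal U_3+o_p(1)$. Moreover $\E\mathcal U_3=\E\{\kappa(U_1,U_2)h_{12}\}$ for a bounded function $\kappa$ that does not depend on $n$. By \eqref{eq:basic}, $|\E\{\phi(U_1)\psi(U_2)h_{12}\}|\le\|\bA\|\,\|\phi\|_2\|\psi\|_2\to0$ for fixed $\phi,\psi\in L^2[0,1]$. Finite sums of such products are dense in $L^2([0,1]^2)$, so $\E\mathcal U_3\to0$.

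For $\mathcal U_4$, use the Hoeffding decomposition $s_{13}\bm Z_1=\bm\nu+\bm V_1^*+\bm\chi_3+\bm\rho_{13}$, where $\bm\chi_3=\E(s_{13}\bm Z_1\mid U_3)-\bm\nu$. Each term has second moment matrix at most $3\bI_p$, and $\|\bm\chi_3\|\le3$ by \eqref{eq:basic}. Insert this and the decomposition of $s_{24}\bm Z_2$ into the kernel. Each of the sixteen products is completely degenerate in the $d$ observations it involves. Its contribution to $n\mathcal U_4$ therefore has $L^2$ norm at most $Cn^{1-d/2}$ times its own.

The product with $d=0$ contributes $\Delta$. Those with $d=1$ contribute $O_p(\sqrt n\|\bA\bm\nu\|)=O_p(\sqrt{\|\bA\|\Delta})$. For $d=2$, the product $\bm V_1^{*\top}\bA\bm V_2^*$ contributes $nS^*/(n-1)$. Every other product with $d=2$ has a factor $\bm\nu$ or $\bm\chi$ and contributes $O_p(\|\bA\|)$. Those with $d\ge3$ contribute $O_p(n^{-1/2})$.
\end{proof}

The second lemma says that an exceedance can rarely be surprising from the viewpoint of many blocks at once. It needs no distributional assumption. The proof uses a ghost sample in the manner of \citet{VC}.

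\begin{lemma}\label{lem:cvx}
Let $\bm Q_1,\ldots,\bm Q_k$ be independent vectors in $\R^3$, and let $f:\R^3\to\R$ be convex and differentiable. Put $E=\{f(\sum_a\bm Q_a)>0\}$ and $\pi_a=P(E\mid\bm Q_b,\,b\ne a)$. For integers $m\ge2$ and $1\le q\le k$,
\[
P\big(E\text{ occurs and }\pi_a\le1/m\text{ for at least }q\text{ indices }a\big)\le\binom kq e^qq^3m^{6-q}.
\]
\end{lemma}

\begin{proof}
Fix a set $\mathcal R$ of $q$ indices and let $E_{\mathcal R}=E\cap\{\pi_a\le1/m\text{ for all }a\in\mathcal R\}$. For $a\in\mathcal R$ put $\bm Q_a^{1}=\bm Q_a$ and take independent copies $\bm Q_a^2,\ldots,\bm Q_a^m$. Call $(l_a)\in\{1,\ldots,m\}^{\mathcal R}$ \emph{exposed} if there is one $\bm\theta\in\R^3$ such that, for every $a\in\mathcal R$, $l_a$ is the unique maximizer of $l\mapsto\bm\theta^\top\bm Q_a^l$.

The nonzero differences $\bm Q_a^l-\bm Q_a^{l'}$ are normal to at most $q\binom m2$ planes through the origin. These cut $\R^3$ into at most $(qm^2)^3$ open cells, and all the orderings are constant on each cell. The directions exposing a given tuple form an open set, which meets a cell if it is nonempty. So at most $(qm^2)^3$ tuples are exposed. By exchangeability, $(1,\ldots,1)$ is exposed with probability at most $q^3m^{6-q}$.

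Now condition on $\bm Q_1,\ldots,\bm Q_k$, suppose that $E_{\mathcal R}$ occurs, and take $\bm\theta=\nabla f(\sum_a\bm Q_a)$. By convexity, $E$ still occurs if $\bm Q_a$ is replaced by any $\bm y$ with $\bm\theta^\top\bm y\ge\bm\theta^\top\bm Q_a$. An independent copy of $\bm Q_a$ therefore satisfies this inequality with probability at most $\pi_a\le1/m$. Hence $(1,\ldots,1)$ is exposed with conditional probability at least $(1-1/m)^{(m-1)q}\ge e^{-q}$. This gives $P(E_{\mathcal R})\le e^qq^3m^{6-q}$. Sum over $\mathcal R$.
\end{proof}

The third lemma is the central step. It uses the differential equation for characteristic functions of \citet{Tik}. Bounding an error by the entropy of a class of sections is related in spirit to the low-complexity condition of \citet{CD}.

\begin{lemma}\label{lem:key}
Suppose that (A1) and (A2) hold and let $t=t_n\ge t_\epsilon$. Assume either that (N) $H_0$ holds and $B\ge0$ is fixed, or that (G) the joint law is arbitrary, $\log n=p^{o(1)}$ and $B=0$. Let $g\in\{0,1\}$ be a function of the signs of the pairwise differences of $t,M_0\vee t,\ldots,M_B\vee t$. Then, for every $z\in\R$,
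\[
\E(e^{\ii zS^*}g)-e^{-vz^2/2}\,\E g\to0 .
\]
\end{lemma}

\begin{proof}
Put $q=6+\lceil8/(\gamma\epsilon)\rceil$. Fix $\delta\in(0,1)$ and an integer $k\ge q$. We let $n\to\infty$, then $k\to\infty$, then $\delta\to0$. The constants $C$ and $C_\delta$ do not depend on $k$.

\emph{Step 1: conditioning and blocking.}
Give observation $i$ the label $\ell_i=U_i$ in case (N) and $\ell_i=\lceil n^3U_i\rceil$ in case (G). Let $\mathcal Y$ be generated by the labels and the $B$ permutations. The observations are conditionally independent given $\mathcal Y$. The event $D\in\mathcal Y$ that the labels are distinct has probability at least $1-1/n$, and on $D$ the labels determine the ranks. We replace $g$ by $g\mathbf 1_D$.

The vectors $\bm V_i=\eta_i\bm Z_i'-\E(\eta_i\bm Z_i'\mid\ell_i)$ are i.i.d.\ and $C_\delta$-sub-Gaussian, with $\|\E\bm V_i\bm V_i^\top\|\le12$. There is $K'=p^{o(1)}$ such that
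\begin{equation}\label{eq:cond}
\|\E(\eta_i\bm Z_i'\mid\ell_i)\|^2\le K',\qquad\bm V_i\text{ is $K'$-sub-Gaussian given }\mathcal Y .
\end{equation}
In case (N) we can take $K'=3K_\delta$. In case (G), for a unit vector $\bm u$, the variable $\exp\{(\eta_i\bm u^\top\bm Z_i')^2/C_\delta\}$ has mean at most $2$. Each label has probability $n^{-3}$, so its conditional mean is at most $2n^3$. By Jensen's inequality, its power with exponent $1/\log_2(2n^3)$ has conditional mean at most $2$. This gives \eqref{eq:cond} with $K'=C_\delta\log n$.

Split $\{1,\ldots,n\}$ into blocks $I_1,\ldots,I_k$ whose sizes differ by at most one. Define
\[
\bm\zeta_a=n^{-1/2}\sum_{i\in I_a}\bm V_i,\qquad\bm\zeta_{-a}=\sum_{b\ne a}\bm\zeta_b,\qquad L_a=\bm\zeta_a^\top\bA\bm\zeta_{-a},\qquad S=\sum_aL_a .
\]
The difference $\bm V_i^*-\bm V_i$ is the centered version of $\eta_i\bm Z_i''+\E(\eta_i\bm Z_i'\mid\ell_i)$. Hence $\E\|\bA(\bm V_i^*-\bm V_i)\|^2\le C\delta^2+CK'/r$. In $S^*-S$, terms belonging to different unordered pairs of observations are uncorrelated, and at most a fraction $1/k$ of the pairs lie within a block. So \eqref{eq:basic} gives
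\begin{equation}\label{eq:SS}
\E(S^*-S)^2\le C(\delta^2+k^{-1})+o(1).
\end{equation}

\emph{Step 2: moments.}
The $\bm\zeta_a$ are independent and $(C_\delta/k)$-sub-Gaussian. By \eqref{eq:four}, $\E L_a^4\le C_\delta k^{-2}$, and $J_{ab}=\bm\zeta_a^\top\bA\bm\zeta_b$ satisfies $\E J_{ab}^4\le C_\delta k^{-4}$ for $a\ne b$. Also $\sigma^2:=\Var(S)=2\sum_a\E L_a^2$. We claim that
\begin{equation}\label{eq:mom}
\E\max_a|L_a|\le C_\delta k^{-1/4},\qquad\sum_a\E|L_a|^3\le C_\delta k^{-1/2},\qquad\Var\Big(\sum_aL_a^2\Big)\le C_\delta(k^{-1}+r^{-1}).
\end{equation}
The first two bounds follow from the fourth moment of $L_a$. For the third, write $\sum_aL_a^2=\sum_{a\ne b}J_{ab}^2+\sum_{a,b,c\text{ distinct}}J_{ab}J_{ac}$. The variance of the first sum has $O(k^3)$ nonzero terms, each at most $C_\delta k^{-4}$. In the second moment of the second sum, $\E(J_{ab}J_{ac}J_{a'b'}J_{a'c'})$ vanishes if some index occurs only once. The terms with three distinct indices contribute at most $C_\delta/k$. The remaining $O(k^4)$ terms have $a\ne a'$ and $\{b,c\}=\{b',c'\}$. With $\mathbf\Lambda_a=\Cov(\bm\zeta_a)$, each equals $\tr(\mathbf\Lambda_a\bA\mathbf\Lambda_b\bA\mathbf\Lambda_{a'}\bA\mathbf\Lambda_c\bA)$, which is at most $Ck^{-4}\|\bA\|^2\tr(\bA^2)$ in absolute value. This proves \eqref{eq:mom}.

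\emph{Step 3: short lists.}
Let $h=(j,b)$ range over the pairs of a covariate $j$ and an index $0\le b\le B$. Write $\bm e^{(b)}$ for the $b$th permuted score vector, with $\bm e^{(0)}=\bm e$, and $w_h$ for the corresponding statistic. Put
\[
\bm Q_{ah}=\sum_{i\in I_a}\big(e_i^{(b)}X_{ij},\,X_{ij},\,X_{ij}^2\big)^\top .
\]
If $\bm x=\sum_a\bm Q_{ah}$, then
\begin{equation}\label{eq:ratio}
w_h^2=\frac{c_n^2x_1^2}{x_3-x_2^2/n},\qquad\text{and}\qquad w_h^2>t\iff f(\bm x):=c_n^2x_1^2+\frac tnx_2^2-tx_3>0 .
\end{equation}
The equivalence includes a constant column, for which the numerator and the denominator both vanish. Since $t\ge0$, the function $f$ is convex.

Let $\mathcal F_a$ be generated by $\mathcal Y$ and the observations outside $I_a$. Put $m=\lceil r^{\epsilon/4}\rceil$, $N=\lceil r^{1-\epsilon/2}\rceil$ and
\[
\mathcal C_a=\{h:P(w_h^2>t\mid\mathcal F_a)>1/m\}.
\]
Then $\E|\mathcal C_a|\le m(B+1)\lambda(t)=o(N)$. On $D$, the vectors $\bm Q_{1h},\ldots,\bm Q_{kh}$ are independent given $\mathcal Y$. Apply Lemma~\ref{lem:cvx} conditionally for each of the $(B+1)p$ indices $h$, and note that $m^{6-q}\le p^{-2}$ by (A2). We obtain an event $\mathcal E\subset D$ with $P(\mathcal E)\to1$ on which $|\mathcal C_a|\le N$ for all $a$, and every $h$ with $w_h^2>t$ is missing from fewer than $q$ of the lists $\mathcal C_a$.

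On $D\cap\{|\mathcal C_a|\le N\}$, define $g_a$ in the same way as $g$, but with $M_b\vee t$ replaced by the maximum of $t$ and those $w_{(j,b)}^2$ with $(j,b)\in\mathcal C_a$. Elsewhere put $g_a=0$. If $M_b\le t$, the replacement changes nothing. If $M_b>t$, fix a maximizing index; nothing changes when that index belongs to $\mathcal C_a$. So on $\mathcal E$ we have $g_a\ne g$ for at most $(B+1)q$ values of $a$. By \eqref{eq:mom} on $\mathcal E$, and the Cauchy--Schwarz inequality on its complement,
\begin{equation}\label{eq:swap}
\sum_a\E\{|L_a|\,|g-g_a|\}\le C_\delta(B+1)q\,k^{-1/4}+o(1).
\end{equation}

\emph{Step 4: entropy.}
Fix $a$, and condition on a value of the labels and permutations in $D$. For any values of the observations outside $I_a$, the variable $g_a$ is a function of the observations in $I_a$ that belongs to the following class $\mathcal G$. A member of $\mathcal G$ is either zero, or is specified by a list $\mathcal C$ of at most $N$ indices and offsets $\bm y_h\in\R^3$, $h\in\mathcal C$. It is computed like $g_a$, with the ratio in \eqref{eq:ratio} evaluated at $\bm y_h+\bm Q_{ah}$ and set to zero if its denominator is not positive. The class does not depend on the observations outside $I_a$.

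For a fixed list and a fixed value of the block, the value of the function is determined by the signs of at most $3N^2$ polynomials of degree at most four in at most $3N$ offset coordinates. These are the denominators, the cross-multiplied comparisons of each ratio with $t$, and the cross-multiplied comparisons of two ratios. By Warren's bound, $L\ge d$ polynomials of degree at most four in $d$ variables have at most $(32eL/d)^d$ sign vectors in $\{-1,0,1\}^L$ \citep{GJ}. If $\mathcal G$ shatters $V\ge1$ points, it follows that
\[
2^V\le1+\{(B+1)p+1\}^N(32eNV)^{3N}.
\]
Since $N\le p$, the VC dimension of $\mathcal G$ is at most $CN\log p$. For any probability measure, a class of indicators of VC dimension $V$ has an $L^2$ net of radius $\rho\in(0,1)$ with at most $e(V+1)(2e/\rho^2)^V$ elements \citep{Haussler}. So, for the conditional law of the block, $\mathcal G$ has a net $\mathcal G_0$ of radius $1/p$ with $\log|\mathcal G_0|\le CN\log^2p$.

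For $\phi\in\mathcal G$ put $\bm u_\phi=\E(\bm\zeta_a\phi\mid\mathcal Y)$. By \eqref{eq:basic} and \eqref{eq:cond}, $\|\bm u_\phi\|\le\sqrt{K'}$ and $\|\bm u_\phi-\bm u_{\phi'}\|\le\sqrt{K'}\|\phi-\phi'\|_2$. Conditional independence of the blocks gives
\[
|\E(L_ag_a\mid\mathcal F_a)|\le\max_{\phi\in\mathcal G_0}|\bm\zeta_{-a}^\top\bA\bm u_\phi|+p^{-1}\sqrt{K'}\,\|\bA\bm\zeta_{-a}\| .
\]
Given $\mathcal Y$, the vector $\bm\zeta_{-a}$ is $K'$-sub-Gaussian, and $\|\bA\bm u_\phi\|^2\le K'/r$. The sub-Gaussian maximal inequality yields
\begin{equation}\label{eq:ent}
\E|\E(L_ag_a\mid\mathcal F_a)|\le CK'\big\{(N/r)^{1/2}\log p+p^{-1}\big\}\to0,
\end{equation}
because $N/r\le2p^{-\gamma\epsilon/2}$ and $K'=p^{o(1)}$.

\emph{Step 5: the characteristic function.}
Let $\varphi(z)=\E(e^{\ii zS}g)$. The variable $S_{-a}=S-2L_a$ is $\mathcal F_a$-measurable, and $|e^{\ii zS}-e^{\ii zS_{-a}}-2\ii zL_ae^{\ii zS}|\le2z^2L_a^2$. Since $\varphi'(z)=\ii\sum_a\E(L_ae^{\ii zS}g)$,
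\[
|\varphi'(z)+z\sigma^2\varphi(z)|\le\sum_a|\E(L_ae^{\ii zS_{-a}}g)|+|z|\,\E\Big|2\sum_aL_a^2-\sigma^2\Big|+2z^2\sum_a\E|L_a|^3 .
\]
In the first sum, replace $g$ by $g_a$ using \eqref{eq:swap}, then condition on $\mathcal F_a$ and use \eqref{eq:ent}. Bound the other terms by \eqref{eq:mom}. The right side is at most $(1+z^2)\{C_\delta k^{-1/4}+o(1)\}$, uniformly in $z$. Integrating the derivative of $e^{\sigma^2z^2/2}\varphi(z)$ gives
\[
|\varphi(z)-e^{-\sigma^2z^2/2}\E g|\le|z|(1+z^2)\{C_\delta k^{-1/4}+o(1)\}.
\]
By \eqref{eq:SS}, replacing $S$ by $S^*$ and $\sigma$ by $\sqrt v$ costs at most $C|z|(\delta+k^{-1/2})+o(1)$. Taking the limits in the stated order proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Let $g$ be as in Lemma~\ref{lem:key}, and suppose that $\Delta$ is bounded. Any subsequence has a further subsequence along which $\E g$, $\Delta$ and $v$ converge, to $g_0$, $\Delta_0$ and $v_0>0$, say. By Lemmas~\ref{lem:red} and~\ref{lem:key} and L\'evy's continuity theorem, the measures $P(T_{RS}\in\cdot\,,\,g=1)$ then converge weakly to $g_0N(\Delta_0,v_0)$. The limit has no atoms, so
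\begin{equation}\label{eq:cdf}
\sup_x\big|P(T_{RS}\le x,\,g=1)-\Phi\{(x-\Delta)/\sqrt v\}P(g=1)\big|\to0 .
\end{equation}
Use case (N) with $B=0$ and $g=\mathbf 1\{M_0\vee t=t\}$. As $t_n\ge t_\epsilon$ is arbitrary, \eqref{eq:th1} follows.

For $T_{RM2}$, replace $X_{ij}$ in $\bm Q_{ah}$ by the $i$th entry of $\XX_j^\natural$, and the denominator in \eqref{eq:ratio} by the constant $n\hat\omega_{jj}$. The function $f(\bm x)=c_n^2x_1^2-tn\hat\omega_{jj}$ is again a convex quadratic, and the rest of the proof of Lemma~\ref{lem:key} is unchanged. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Condition (A2) holds, and
\begin{equation}\label{eq:trp}
\tr(\bS^2)/p=r\|\bS\|^2/p\le rp^{-\gamma}\le r^{1-\gamma}.
\end{equation}
Take $\epsilon=\gamma/2$. In view of Theorem~\ref{th1}, it is enough to prove that
\begin{equation}\label{eq:low}
P(T_{RM1}<t_\epsilon)\to0 .
\end{equation}

\emph{Cases (b) and (c).}
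Let $0\le t<t_\epsilon$, so that $\lambda(t)>r^{1-\gamma/2}$. Condition on the ranks, which does not change $P(w_j^2>t)$. Let $N_t=\#\{j:w_j^2>t\}$. In case (c), $\Var(N_t)\le2r^{1-\gamma}\lambda(t)$. In case (b), $\mathbf 1\{w_j^2>t\}$ is the same even function of $\XX_j\sim N(\bm0,\bI_n)$ for every $j$. Its Hermite expansion has no term of degree one, so the covariance of the $j$th and $l$th indicators is at most $\sigma_{jl}^2\lambda(t)/p$. By \eqref{eq:trp}, the same variance bound holds. Chebyshev's inequality gives $P(N_t=0)\le2r^{-\gamma/2}$, and \eqref{eq:low} follows as $t\uparrow t_\epsilon$.

\emph{Case (a).}
Write $\bm b_j=\bH\XX_j/\|\bH\XX_j\|$ and $\bm\eta=(\eta_1,\ldots,\eta_n)^\top$, so that $w_j=c_n\bm b_j^\top\bm e$. We have $\bm e=\E(\bm\eta\mid R_1,\ldots,R_n)$, and hence $\E\|\bm\eta-\bm e\|^2=n-\|\bm e\|^2\le2$. Since $\E e^{s\eta_1}=\sinh(\sqrt3s)/(\sqrt3s)\le e^{s^2/2}$, the vector $\bm\eta$ is $1$-sub-Gaussian, and by Jensen's inequality so is $\bm e$. Thus under $H_0$, for every design and every $p$,
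\begin{equation}\label{eq:tail}
\lambda(t)\le2p\exp\{-t/(2c_n^2)\}.
\end{equation}
Put $d=p^2/\tr(\bS^2)\in[p^{1/2},p]$, $u=\sqrt{2\log d}$ and $\theta=1-\gamma/4$. By \eqref{eq:trp} and \eqref{eq:tail}, for large $n$,
\[
\lambda(\theta u^2)\le2(p/d)\,d^{\gamma/4+o(1)}\le rp^{-\gamma/2}\le r^{1-\epsilon}.
\]
So $t_\epsilon\le\theta u^2$, and it remains to show that $P(T_{RM1}\ge\theta u^2)\to1$. We combine a second moment bound with concentration, a device used by \citet{Frieze}.

Fix a small $\delta>0$. At most $\tr(\bS^2)/\delta^2$ ordered pairs $(j,l)$, including the diagonal ones, have $|\sigma_{jl}|>\delta$. By Tur\'an's theorem there is a set $J$ with $|J|\ge\delta^2d$ and $|\sigma_{jl}|\le\delta$ for distinct $j,l\in J$. Let $X_{ij}=X_{ij}'+X_{ij}''$ be the decomposition induced by (A1). Then $|\E X_{ij}'X_{il}'-\sigma_{jl}|\le3\delta$, and there is $\tau=\tau(\delta)$ with $\E(X_{ij}'^2;|X_{ij}'|>\tau)\le\delta^2$. By Bernstein's inequality and $\log p=o(n)$, the sample means of
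\[
X_{ij}',\qquad X_{ij}'X_{il}',\qquad X_{ij}'^2\mathbf 1\{|X_{ij}'|>\tau\}
\]
differ from their expectations by $o_p(1)$, uniformly in $j,l$. Also $P(\sum_iX_{ij}''^2>\delta n)\le\delta$. So with probability at least $1-2\delta$, at least half of the indices in $J$ have $\sum_iX_{ij}''^2\le\delta n$.

Let $\tilde{\bm b}_j$ have entries $n^{-1/2}X_{ij}'\mathbf 1\{|X_{ij}'|\le\tau\}$, and put $\rho=C\sqrt\delta$ for a large absolute constant $C$. The preceding bounds show that, with probability at least $1-2\delta-o(1)$, there is a set $J'$ of $\lceil\delta^2d/2\rceil$ indices with
\[
\|\bm b_j\|=1,\qquad\|\bm b_j-\tilde{\bm b}_j\|\le\rho,\qquad|\bm b_j^\top\bm b_l|\le\rho\qquad(j,l\in J',\ j\ne l).
\]
Condition on such a design, and take $\delta$ so small that $\rho<1/4$.

For $j\in J'$, let $\tilde P$ be the law of $\bm\eta$ tilted by $\exp(s\tilde{\bm b}_j^\top\bm\eta)$, where $s=(1+3\rho)u$. The entries of $s\tilde{\bm b}_j$ are at most $s\tau/\sqrt n\to0$ in absolute value. So the tilted mean of $\bm\eta$ is within $o(s)$ of $s\tilde{\bm b}_j$, and the relative entropy of $\tilde P$ is $\mathcal K=\{1/2+o(1)\}s^2\|\tilde{\bm b}_j\|^2$. Under $\tilde P$, the variable $\bm b_j^\top\bm\eta$ has mean at least $(1+\rho)u$ and variance at most $3$. Hence $E_j=\{\bm b_j^\top\bm\eta\ge u\}$ has $\tilde P(E_j)\to1$. The entropy inequality $\tilde P(E_j)\log\{1/P(E_j)\}\le\mathcal K+\log2$ gives $P(E_j)\ge d^{-1-C\rho}$ for large $n$.

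Sub-Gaussianity, applied to $\bm b_j$ and to $\bm b_j+\bm b_l$, gives $P(E_j)\le d^{-1}$ and $P(E_j\cap E_l)\le d^{-2/(1+\rho)}$. By the second moment inequality, $M=\max_{j\in J'}\bm b_j^\top\bm\eta$ satisfies $P(M\ge u)\ge d^{-C\rho}$ for large $n$. Writing $\eta_i=\sqrt{12}\{\Phi(G_i)-1/2\}$ shows that $M$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Thus $P(|M-\E M|\ge x)\le2e^{-x^2/4}$. It follows that $\E M\ge(1-C\sqrt\rho)u$ and that $M=\E M+O_p(1)$. Finally $\sqrt{T_{RM1}}\ge M-\|\bm\eta-\bm e\|$. Hence $\liminf P(T_{RM1}\ge\theta u^2)\ge1-2\delta$ for all small $\delta$, which proves \eqref{eq:low}. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

Under $H_0$ the variables $M_0,\ldots,M_B$ are exchangeable, so $p_{RM}$ is exactly uniform. Suppose first that $B$ is fixed. By \eqref{eq:low}, $M_b\vee t_\epsilon=M_b$ for all $b$ with probability tending to one. For each $\alpha$ and each value of $U$, the indicator of $p_{RM}\le\alpha$ therefore agrees, with probability tending to one, with a variable $g$ of the form in Lemma~\ref{lem:key}. Apply \eqref{eq:cdf} and integrate over $U$ to get $P(T_{RS}\le x,\,p_{RM}\le\alpha)\to\Phi(x)\alpha$.

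By passing to subsequences, it remains to treat $B\to\infty$. Given the data, $M_1,M_2,\ldots$ are i.i.d. So $p_{RM}$ is within $CB^{-1/2}$ in $L^2$ of $P(M_1>M_0\mid\text{data})+UP(M_1=M_0\mid\text{data})$. It is therefore within $CB_0^{-1/2}$ of the $p$-value based on the first $B_0$ permutations. Apply the fixed case and let $B_0\to\infty$. The last claim holds because the average of two independent standard Cauchy variables is standard Cauchy. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

By passing to subsequences, we may assume that $\Delta$ is bounded or tends to infinity. In the latter case Lemma~\ref{lem:red} shows that $P(T_{RS}\le x)$ and $\Phi\{(x-\Delta)/\sqrt v\}$ both tend to zero, and both assertions follow. Suppose that $\Delta$ is bounded. Then \eqref{eq:th3} follows from \eqref{eq:cdf} in case (G).

For the second assertion it suffices to show that $t_\epsilon\le\theta\log p$ for some fixed $\epsilon>0$ and all large $n$. The number of indices with $n\mu_j^2>1$ is at most $n\|\bm\mu\|^2=\Delta\sqrt{2\tr(\bS^2)}\le p^{1/2+o(1)}$. Consider an index with $n\mu_j^2\le1$, and let $\bar X_j$ be the mean of $\XX_j$.

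Uniform integrability gives $P(|X_{1j}-X_{2j}|>1)\ge c$, and Chebyshev's inequality gives $P(|X_{1j}|\le2)\ge3/4$. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$,
\[
\|\bH\XX_j\|^2\ge\tfrac12\sum_{i\le n/2}(X_{2i,j}-X_{2i-1,j})^2\ge cn,\qquad\|\bH\XX_j\|^2\ge\tfrac n2(|\bar X_j|-2)_+^2 .
\]
Since $\|\XX_j\|^2=\|\bH\XX_j\|^2+n\bar X_j^2$, these imply $\|\bH\XX_j\|^2\ge c(n+\|\XX_j\|^2)$. Consequently
\[
|w_j|\le C\|\bm e-\bm\eta\|+C\,|\bm\eta^\top\XX_j|\,(n+\|\XX_j\|^2)^{-1/2}.
\]
Let $F_n$ be the empirical distribution function of the $U_i$. Then $\|\bm e-\bm\eta\|\le\sqrt{12n}\{\sup_{0\le s\le1}|F_n(s)-s|+1/n\}$, which has uniformly sub-Gaussian tails by the Dvoretzky--Kiefer--Wolfowitz inequality. For independent centered variables $\xi_i$ with finite variances and $s>0$, Lemma~6.4 of \citet{JSW} states that
\[
P\Big[\Big|\sum\xi_i\Big|\ge s\Big\{4\Big(\sum\E\xi_i^2\Big)^{1/2}+\Big(\sum\xi_i^2\Big)^{1/2}\Big\}\Big]\le8e^{-s^2/2}.
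\]
Take $\xi_i=\eta_iX_{ij}-\mu_j$. As $|\eta_i|\le\sqrt3$ and $n|\mu_j|\le\sqrt n$, the second term in the bound for $|w_j|$ also has uniformly sub-Gaussian tails. Thus $P(w_j^2>t)\le Ce^{-ct}+Ce^{-cn}$. Since $w_j^2\le n$, the last term can be absorbed into the first. We conclude that
\[
\lambda(\theta\log p)\le p^{1/2+o(1)}+Cp^{1-c\theta}.
\]
Since $r\ge p/\|\bS\|^2=p^{1-o(1)}$, this is eventually at most $r^{1-\epsilon}$ for any $\epsilon<\min(1/2,c\theta)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

Condition on the ranks and put $a_i=e_i/\|\bm e\|$. Then $\sum a_i^2=1$ and $|a_i|\le\sqrt{3/n}$. The symmetry of the scores gives $\sum a_i=\sum a_i^3=0$, which is the reason for the exponent $1/2$. Let $t=2\log p-\log\log p+y$.

\emph{Step 1: moderate deviations.}
Let $x_1,\ldots,x_n$ be i.i.d., standardized and uniformly sub-Gaussian. Put $\xi=\sum a_ix_i$, $D=n^{-1/2}\sum(x_i^2-1)$ and $\bar\Phi=1-\Phi$. Uniformly in $0\le u\le4\sqrt{\log p}$,
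\begin{equation}\label{eq:md}
P(\xi\ge u)=\bar\Phi(u)\Big\{1+O\Big(\frac{1+u}{\sqrt n}+\frac{u^4}n\Big)\Big\},\qquad\E(e^{|D|};\,\xi\ge u)\le C\bar\Phi(u),
\end{equation}
and likewise for $-\xi$. We prove this by Cram\'er's change of measure. With $\kappa_3=\E x_1^3$, Taylor expansion near the origin gives
\[
\log\E\exp\{sx_1+s'(x_1^2-1)\}=s^2/2+\kappa_3s^3/6+\kappa_3ss'+O(s^4+s'^2).
\]
Let $\varsigma\in\{0,1,-1\}$ and sum over $s=ua_i$, $s'=\varsigma/\sqrt n$. The terms containing $\kappa_3$ cancel, so
\[
\E(e^{\varsigma D};\,\xi\ge u)=\exp\{-u^2/2+O(u^4/n+\varsigma^2)\}\ \tilde\E\{e^{-u(\xi-u)};\,\xi\ge u\},
\]
where $\tilde\E$ refers to the product law tilted by $e^{u\xi+\varsigma D}$. Under that law $\xi$ has variance $1+O(u^2/n+n^{-1/2})=1+O(n^{-1/2})$, and its Berry--Esseen error is $O(n^{-1/2})$. Every interval of length $1/(1+u)$ therefore has mass at most $C/(1+u)$. So the last expectation is at most $C/(1+u)$, which proves the second bound in \eqref{eq:md}. If $\varsigma=0$, the tilted mean of $\xi$ is $u+O(u^3/n)$. The last expectation is then $e^{u^2/2}\bar\Phi(u)+O(n^{-1/2}+u^3/n)$. Since $e^{u^2/2}\bar\Phi(u)\asymp1/(1+u)$, the first bound follows.

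\emph{Step 2: removal of the estimated quantities.}
The vector $\bm\zeta=\sum_ia_i\bm Z_i$ has i.i.d.\ coordinates. Let $\bm\xi=\bS^{1/2}\bm\zeta$. The variable $\sum_ia_i^2\bm Z_i^\top\bA\bm Z_i$ has mean $\tr(\bA)$ and variance $O(1/n)$. So the first claim of Lemma~\ref{lem:red} gives $T_{RS}=\bm\zeta^\top\bA\bm\zeta-\tr(\bA)+o_p(1)$.

Next, $w_j=\xi_j/\hat\sigma_j$, where $\hat\sigma_j^2=1+n^{-1/2}D_j-\bar X_j^2$ and $D_j=n^{-1/2}\sum_i(X_{ij}^2-1)$. With probability tending to one, $\max_j\bar X_j^2\le n^{-1/2}$ and $\min_j\hat\sigma_j^2\ge1/2$. On this event, if exactly one of $w_j^2$ and $\xi_j^2$ exceeds $t$, then
\[
\xi_j^2\ge t/2,\qquad|\xi_j^2-t|\le\rho(1+|D_j|),\qquad\text{where }\rho=t/\sqrt n\to0 .
\]
Fix $\kappa\in(0,1)$ and let $l=\lfloor|\xi_j^2-t|/\kappa\rfloor$. By the first bound in \eqref{eq:md}, the case $l=0$ has probability at most $\{C\kappa+o(1)\}/p$. A given value $l\ge1$ forces $\xi_j^2\ge\max\{t-(l+1)\kappa,t/2\}$ and $|D_j|\ge l\kappa/\rho-1$. By the second bound, this has probability at most $Cp^{-1}\exp\{(l+1)\kappa/2-l\kappa/\rho\}$. Sum over $j$ and $l$, let $n\to\infty$, and then let $\kappa\to0$. The events $\{T_{RM1}\le t\}$ and $\{\max_j\xi_j^2\le t\}$ thus differ by an event of vanishing probability.

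For the second maximum, $W_j=(\hat\bO^\top\bm\xi)_j/\sqrt{\hat\omega_{jj}}$. Both $\|\bm\xi\|_\infty$ and $\|\bO\bm\xi\|_\infty$ are $O_p(\sqrt{\log p})$, so the assumption on $\hat\bO$ gives $T_{RM2}=\max_j(\bO\bm\xi)_j^2/\omega_{jj}+o_p(1)$. In both cases it remains to study $\max_j(\bm u_j^\top\bm\zeta)^2$. The unit vector $\bm u_j$ is the $j$th column of $\bS^{1/2}$ in the first case, and the $j$th column of $\bO^{1/2}$ divided by $\sqrt{\omega_{jj}}$ in the second.

\emph{Step 3: coupling.}
Realize each $\zeta_j$ as its quantile function evaluated at $\Phi(G_j)$, where $\bm G\sim N(\bm0,\bI_p)$; see \citet{MZ} for this technique. The normal hazard rate at $u\ge0$ is of order $1+u$. Hence a shift of $u$ by $C(n^{-1/2}+u^3/n)$ outweighs the relative error in \eqref{eq:md}. It follows that
\[
|\zeta_j-G_j|\le C(n^{-1/2}+|G_j|^3/n)\le Cn^{-1/2}(1+|G_j|)\qquad\text{if }|G_j|\le3\sqrt{\log p}.
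\]
The condition on $G_j$ fails with probability at most $2p^{-9/2}$. The i.i.d.\ variables $(\zeta_j-G_j)\mathbf 1\{|G_j|\le3\sqrt{\log p}\}$ therefore have mean $O(p^{-9/4})$, and are $(C/n)$-sub-Gaussian after centering. Thus
\[
\max_j|\bm u_j^\top(\bm\zeta-\bm G)|=O_p\{(\log p/n)^{1/2}+p^{-7/4}\}=o_p\{(\log p)^{-1/2}\}.
\]
Also $\E(\zeta_1-G_1)^4\to0$, because the eighth moments are bounded. Separating diagonal and off-diagonal terms, and using $\tr(\bA^2)=1/2$, gives $\E(\bm\zeta^\top\bA\bm\zeta-\bm G^\top\bA\bm G)^2\to0$. Up to $o_p(1)$, our two statistics are now
\[
S_G=\bm G^\top\bA\bm G-\tr(\bA),\qquad M_G=\max_j(\bm u_j^\top\bm G)^2 .
\]

\emph{Step 4: the Gaussian pair.}
Consider $p$ jointly Gaussian standard normal variables whose correlations are bounded away from $\pm1$ and have bounded row sums of squares. By Lemma~6 of \citet{CLX}, their largest square is at most $t$ with probability tending to $F(y)$. By (C2), this gives $P(M_G\le t)\to F(y)$ for both choices of $\bm u_j$.

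For $|z|\le1/4$, tilting by $e^{zS_G}$ turns the law of $\bm G$ into that of $(\bI_p-2z\bA)^{-1/2}\bm G$. The quantity $\bm u_j^\top\bS\bm u_j$ equals $\sum_l\sigma_{jl}^2$ or $1/\omega_{jj}$, and so is bounded. Therefore
\[
\|\{(\bI_p-2z\bA)^{-1/2}-\bI_p\}\bm u_j\|^2\le C\|\bA\bm u_j\|^2\le C\bm u_j^\top\bA\bm u_j\le Cp^{-1/2}.
\]
The linear map thus changes $M_G$ by $O_p(p^{-1/4}\log p)$, and $\E(e^{zS_G};M_G\le t)/\E e^{zS_G}\to F(y)$. In other words, the ratio of the conditional moment generating function of $S_G$ given $M_G\le t$ to the unconditional one tends to one. The latter is uniformly bounded for $|z|\le1/4$. So along any subsequence on which $\Psi_p$ converges weakly, the conditional law has the same limit.

If $r\to\infty$, that limit is $\Phi$ by Lyapunov's theorem. Otherwise $\|\bA\|$ has a positive limit along a further subsequence, and the limit law has a nondegenerate multiple of $\chi_1^2-1$ as an independent summand. In both cases the limit is continuous, and \eqref{eq:th4} follows. \hfill$\Box$

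\end{document}
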